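\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}

\title{Feedback Cordial Learning:\\ Optimal Rates and Learned Compression with Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents with correlated data that help each other predict by broadcasting short embedded outputs. Shitrit and Bistritz (2026) proved that their cordial learning algorithm converges to optimal linear models. Their theorem gives no rate, requires two time scales, and assumes that the best local predictor of each agent already contains everything its peers need. We first show that their algorithm does not need two time scales, and give its rate. We then introduce feedback cordial learning, in which agents learn what to send from the errors of the receivers. For nondegenerate inputs, it reaches the centralized loss with probability one whenever any linear messages of the allowed length can. Its expected excess loss after $t$ samples is $(c^*+o(1))/t$ and its regret is $(c^*+o(1))\log T$, for an explicit $c^*$. Under isotropic Gaussian noise, even a centralized learner cannot improve this constant. When the messages are too short, the limiting excess loss is within a factor $\kappa$ of the best possible, where $\kappa$ is the condition number of the inputs. Achieving a factor $\kappa^{1-\delta}$ is NP-hard.
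\end{abstract}

\noindent\textbf{Keywords:} Distributed Training, Correlated Data, Stochastic Optimization, Low-Rank Regression, Online Learning

\section{Introduction}

Devices that operate side by side see different parts of the same events. The input of one device often explains the label of another, yet the inputs are too large or too sensitive to be pooled. Each device must then summarize its input in a few numbers, and all of its peers must make do with the same summary.

\citet{SB}, henceforth SB, formalized this problem as cordial learning (CL). In their algorithm, an agent broadcasts its local prediction of its own label, and the receivers train coordination layers on what they hear. For linear models, their main theorem states that the loss of every agent converges to its minimum with probability one. The theorem assumes that the summary an agent builds for itself is also sufficient for everyone else. Simple situations violate this assumption:

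\textbf{Sensors with Different Duties:} One weather station predicts frost and relies on its temperature readings. Its neighbors predict the spread of smoke and need its wind readings. One number would serve them, but the frost prediction is the wrong number.

\textbf{Helpers without a Task:} A roadside camera sees what passing vehicles cannot, but has nothing to predict. Its best local predictor is zero.

SB close with three open questions: the convergence rate, optimal regret, and how agents can learn to compress for the losses of the receivers. We answer all three for linear models with IID samples.

We begin with the algorithm of SB, unchanged. Theorem~\ref{thm:cl} contains their main theorem, allows the coordination layers to learn as fast as the embeddings or faster, and gives an excess loss of order $1/t$ in probability.

Our main result, Theorem~\ref{thm:main}, drops their assumption. It concerns a new algorithm, feedback cordial learning (FCL), in which the agents also broadcast their prediction errors. With $m$-dimensional labels and messages, an agent sends $2m+1$ numbers per labeled training sample, compared with $2m$ in CL. For nondegenerate inputs, FCL reaches the centralized loss under a rank condition that is also necessary. It discovers how many numbers each agent needs to send, and we compute the exact leading terms of its excess loss and its regret. Without the rank condition, it still has a multiplicative guarantee.

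Two converses complete the picture. Theorem~\ref{thm:lower} matches the leading terms, including their constant. Theorem~\ref{thm:hard} shows that no efficient algorithm has a substantially better multiplicative guarantee, unless $\mathrm{P}=\mathrm{NP}$.

\section{Previous Work}

The closest work is SB, and we know of no later improvement of their theorem. Our proof of Theorem~\ref{thm:cl} keeps their gradient computations and their use of the theorem of \citet{RS}. The new step is to charge the coordination layers only for the \emph{square} of the embedding error. Coupled stochastic approximation on one time scale was studied by \citet{ShenChen}. Their $1/t$ rate uses strong monotonicity, which can fail in CL.

In networked information aggregation \citep{KRR,Bateni}, agents with different features pass predictions of one common label along a directed acyclic graph. Vertical federated learning also has one label \citep{Liu}, and we borrow from it the idea of returning errors to the owners of the features. In contrast, our agents have $N$ different labels, and one short broadcast must serve $N-1$ receivers. This constraint is what makes the problem nonconvex.

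Linear compression for a fusion center has been studied with known covariances, using iterations that guarantee only local optimality or stationarity \citep{GDV,SGL}. The task-aware linear scheme of \citet{Li} is optimal for uncorrelated sources. NP-hardness is known for the fusion center problem \citep{LGZ}, for weighted low-rank approximation \citep{GG}, and for the minrank parameter of linear index coding \citep{CH}. Our reduction uses side information at the receivers, as in index coding, and determines the exponent of $\kappa$ in the best efficient approximation factor.

Reduced-rank regression is classical \citep{Anderson}, as is selecting the rank by thresholding singular values \citep{BSW}. Our problem has $N$ rank constraints that are coupled through the input correlations, so the classical closed form does not apply. Guarantees for iterative hard thresholding typically need a restricted isometry or an enlarged rank \citep{JMD,JTK}. The recent multitask method of \citet{Ding} also assumes a restricted isometry and is optimal up to logarithmic factors. We allow any condition number and obtain the exact constant.

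FCL combines known devices. Averaging is due to \citet{PJ}. Compressing only a vanishing remainder, without bias, follows the idea of \citet{DIANA}. That averaging becomes efficient after a manifold is identified was shown by \citet{DR} and \citet{DDJ}, for convex problems or locally. Here we must also prove global convergence under nonconvex constraints, with short messages throughout.

\section{Problem Formulation}

There are $N\ge2$ agents. Agent $i$ observes an input $X_i\in\R^d$ and a label $Y_i\in\R^m$. We stack them into $X$ and $Y$. Samples of $(X,Y)$ are IID, and the dependence within a sample is arbitrary. Throughout,
\begin{equation}\label{eq:moments}
\E\{X_iX_i^T\}=I,\qquad \E\|X\|^4<\infty,\qquad \E\{(1+\|X\|^2)\|Y\|^2\}<\infty .
\end{equation}
The model of SB satisfies \eqref{eq:moments}. Unlike them, we do not require the labels to be a linear function of the inputs plus independent noise.

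Norms, inner products and distances are Frobenius. For $S\succeq0$, write $\langle U,V\rangle_S=\Tr(USV^T)$ and $\|U\|_S^2=\langle U,U\rangle_S$.

\subsection{Linear Models with Short Messages}

Let $\Sigma=\E\{XX^T\}$. Its diagonal blocks are identities, so $u^T\Sigma u\le(\sum_i\|u_i\|)^2\le N\|u\|^2$. When $\Sigma\succ0$, its extreme eigenvalues are $\lambda_{\min},\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

A linear model is a matrix $W$ with blocks $W^i_j\in\R^{m\times d}$. The loss of agent $i$ is $L_i(W)=\E\|Y_i-\sum_jW^i_jX_j\|^2$, and $L=\sum_iL_i$. Let $W^*$ minimize $L$ and put $\nu=Y-W^*X$. Then $\E\{\nu X^T\}=0$, the global minimum of $L_i$ is $L_i^*=\E\|\nu_i\|^2$, and
\begin{equation}\label{eq:excess}
L(W)=L^*+\|W-W^*\|_\Sigma^2,\qquad L^*=\sum_iL_i^* .
\end{equation}
We call $L^*$ the centralized loss. If each agent broadcasts $r$ numbers, the predictions have the form
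\begin{equation}\label{eq:arch}
\hat Y_i=W_i^iX_i+\sum_{j\ne i}\Lambda^i_jM_jX_j,\qquad M_j\in\R^{r\times d},\quad\Lambda^i_j\in\R^{m\times r}.
\end{equation}
Let $\bar m=(N-1)m$. The \emph{outgoing block} $W_{[j]}\in\R^{\bar m\times d}$ stacks $W^i_j$ over $i\ne j$. The models \eqref{eq:arch} form the closed set
\[
\cW_r=\{W:\rank W_{[j]}\le r\text{ for all }j\}.
\]
Our goal is to approach $L_r^*=\inf_{W\in\cW_r}L(W)$. Define $r_j=\rank W^*_{[j]}$. If $\Sigma\succ0$, then \eqref{eq:excess} shows that
\begin{equation}\label{eq:iff}
L_r^*=L^*\quad\text{if and only if}\quad \max_jr_j\le r .
\end{equation}

In CL, $r=m$ and agent $i$ predicts $M_iX_i+\sum_{j\neq i}\Lambda^i_jM_jZ^i_j$, where $Z^i_j=X_j-\E\{X_jX_i^T\}X_i$. These models lie in $\cW_m$. We call their total loss the \emph{CL objective}. The assumption of SB is the following.

\begin{assum}\label{as:SB}
Let $A_j^*=\E\{Y_jX_j^T\}$. For some minimizer $W^*$, the off-diagonal blocks have the form $(W^*)^i_j=\Lambda^{i*}_jA_j^*$.
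\end{assum}

Assumption~\ref{as:SB} implies $\max_jr_j\le m$. The converse is false. For example, every problem with two agents has $\max_jr_j\le m$. Among our theorems, only Theorem~\ref{thm:cl} uses Assumption~\ref{as:SB}.

\section{Algorithms and Performance}

\subsection{Cordial Learning without Two Time Scales}\label{sec:cl}

We recall Algorithm 1 of SB from the viewpoint of agent $i$. Let $X_{-i}$ stack the other inputs, let $\bM=\diag(M_j)_{j\ne i}$, and let $\Lambda=(\Lambda^i_j)_{j\ne i}$ be a block row. Each iteration draws two fresh batches of a fixed size, at least two. For a sample in the first batch, $\Gamma_0$ is the mean of $X_{-i}X_i^T$ over the rest of that batch, and $\Gamma_1$ is its mean over the second batch. Put $Z_0=X_{-i}-\Gamma_0X_i$ and $Z_1=X_{-i}-\Gamma_1X_i$. The agent averages
\begin{equation}\label{eq:clgrad}
g_M=2\big(M_iX_i+\Pi_t[\Lambda]\bM Z_0-Y_i\big)X_i^T,\qquad
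g_\Lambda=2\big(M_iX_i+\Lambda\bM Z_0-Y_i\big)(\bM Z_1)^T
\end{equation}
over the first batch. It then subtracts $\varepsilon(t)g_M$ from $M_i$ and $\eta(t)g_\Lambda$ from $\Lambda$. Here $\Pi_t$ projects each $\Lambda^i_j$ onto the ball of radius $\rho(t)\ge0$. Summing over the batch instead of averaging only rescales the step sizes.

Define $\delta_t=\varepsilon^2(t)(1+\rho^2(t))$, $v_0=1$ and $v_{t+1}=e^{-4\varepsilon(t)}v_t+\delta_t$. Let $Q_i$ be the second moment matrix of $(A_j^*Z^i_j)_{j\ne i}$, and let $\mu>0$ be a lower bound on the nonzero eigenvalues of $Q_1,\dots,Q_N$.

\begin{thm}\label{thm:cl}
Let the agents run CL under Assumption~\ref{as:SB}, with $\Sigma$ possibly singular.
\begin{enumerate}
\item[(i)] Suppose that $\sum_t\varepsilon(t)=\sum_t\eta(t)=\infty$ and $\sum_t\big(\delta_t+\eta^2(t)+\eta(t)v_t\big)<\infty$. Then $L_i\to L_i^*$ with probability 1 for every $i$. The conditions of Theorem 2 of SB imply these conditions.
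\item[(ii)] Let $\varepsilon(t)=\varepsilon_0(t+1)^{-\alpha}$ and $\eta(t)=\eta_0(t+1)^{-\beta}$ with any $\alpha,\beta\in(\frac12,1]$, and let $\rho$ be bounded. Take $\varepsilon_0>1/4$ if $\alpha=1$, and $\eta_0>1/(2\mu)$ if $\beta=1$. Then (i) applies, and $t^{\min(\alpha,\beta)}(L_i-L_i^*)$ is bounded in probability.
\end{enumerate}
\end{thm}

SB require $\sum_t\eta^2(t)/\varepsilon(t)<\infty$, which for these step sizes means $2\beta-\alpha>1$. This excludes every pair with $\beta\le\alpha$, including the pair $\alpha=\beta=1$ that gives the order $1/t$.

\subsection{Feedback Cordial Learning}

In FCL, agent $j$ stores block column $j$ of the model, that is, all the weights that multiply $X_j$. We need two operations on a model $W$. The truncation $[W]_r$ keeps the $r$ largest singular values of each outgoing block. By the Eckart--Young theorem, it is a nearest point to $W$ in $\cW_r$. The thresholding $\cH_\tau(W)$ keeps the singular values that exceed $\tau$. Neither changes the diagonal blocks, and each agent can apply both to its own column.

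\begin{algorithm}[ht]
\caption{Feedback Cordial Learning with message length $r$}\label{alg:fcl}
\textbf{Initialization:} $W(1)=\hat W(0)=0$. Let $n_k=k^2$, $t_k=\sum_{l\le k}n_l$ and $\tau_k=k^{-1/4}$.

\textbf{For rounds $k=1,2,\dots$, with a batch of $n_k$ fresh samples:}
\begin{enumerate}
\item \textbf{Factor:} Agent $j$ writes $W_{[j]}(k)=\Lambda_jM_j+R_j$, where $\Lambda_jM_j$ is its outgoing block in $[W(k)]_r$. It sends the $m\times r$ block $\Lambda_j^i$ of $\Lambda_j$ to agent $i$.
\item \textbf{Communicate:} For each sample, common randomness provides fresh independent uniform vectors $s_j\in\{\pm1\}^{\bar m}$, with blocks $s_j^i\in\{\pm1\}^m$. Agent $j$ broadcasts $M_jX_j$ and the scalar $s_j^TR_jX_j$.
\item \textbf{Give Feedback:} For each sample, agent $i$ broadcasts
\[
e_i=W^i_i(k)X_i+\sum_{j\ne i}\big(\Lambda^i_jM_jX_j+s^i_j\,s_j^TR_jX_j\big)-Y_i .
\]
\item \textbf{Update:} Let $e$ stack the $e_i$. Agent $j$ computes block column $j$ of
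\[
W(k+1)=\cH_{\tau_k}\Big(W(k)-\frac1{Nn_k}\sum_{\text{batch}}eX^T\Big),
\]
which involves only $e$ and $X_j$.
\item \textbf{Output:} Agent $j$ computes block column $j$ of
\[
\bar W(k)=\frac1{t_k}\sum_{l\le k}n_lW(l+1),\qquad \hat W(k)=[\bar W(k)]_r .
\]
\end{enumerate}
\textbf{End}
\end{algorithm}

The extra scalar in Step 2 lets the iterates leave $\cW_r$ without biasing the gradient, so the rank constraints cannot trap them. The vanishing threshold later removes the directions that contain only noise.

An agent broadcasts $r+m+1$ numbers per training sample. Step 1 adds $\bar mr$ numbers per round, and $t$ samples take only $O(t^{1/3})$ rounds. To predict with $\hat W(k)$, the agents factor it as in Step 1 and broadcast $r$ numbers per prediction. No agent transmits $X_j$, $M_j$ or $W^j_j$, and FCL has no parameter that depends on the distribution.

For $t_k\le t<t_{k+1}$, the excess loss after $t$ samples is $\cE(t)=L(\hat W(k))-L^*$. Suppose that each label must be predicted before it is revealed. The expected regret against $W^*$ is then $\Reg(T)=\sum_{t=0}^{T-1}\E\{\cE(t)\}$.

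The models with outgoing ranks $r_1,\dots,r_N$ form a smooth manifold. With $+$ denoting the pseudoinverse, its tangent space at $W^*$ is
\[
\cT=\big\{V:\ (I-W^*_{[j]}W^{*+}_{[j]})\,V_{[j]}\,(I-W^{*+}_{[j]}W^*_{[j]})=0\text{ for all }j\big\}.
\]
Let $U_1,\dots,U_p$ be a basis of $\cT$ that is orthonormal for $\langle\cdot,\cdot\rangle_\Sigma$. The dimension and our constant are
\begin{equation}\label{eq:pc}
p=\sum_{j=1}^N\big(md+r_j(\bar m+d-r_j)\big),\qquad c^*=\sum_{a=1}^p\E\{(\nu^TU_aX)^2\}.
\end{equation}
If $\E\{\nu\nu^T\mid X\}=(\sigma^2/m)I$, so that each agent has noise power $\sigma^2$, then $c^*=p\sigma^2/m$.

\begin{thm}\label{thm:main}
Let the agents run FCL on any distribution that satisfies \eqref{eq:moments} and $\Sigma\succ0$.
\begin{enumerate}
\item[(i)] With probability 1, $\rank W_{[j]}(k)=r_j$ for all $j$ and all large $k$, and
\[
\limsup_{t\to\infty}\cE(t)\le\kappa\,(L_r^*-L^*).
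\]
\item[(ii)] If $\max_jr_j\le r$, then $L_i(\hat W(k))\to L_i^*$ with probability 1 for every $i$, and
\[
\lim_{t\to\infty}t\,\E\{\cE(t)\}=c^*,\qquad\lim_{T\to\infty}\frac{\Reg(T)}{\log T}=c^* .
\]
For a fixed law of $(X,\nu)$, these two limits are uniform over $W^*$ in any compact set of models with outgoing ranks $r_1,\dots,r_N$.
\end{enumerate}
\end{thm}

By \eqref{eq:iff}, the hypothesis of (ii) cannot be weakened: without it, no sequence of models \eqref{eq:arch} brings all agents to their minimal losses. Under it, the remainders $R_j$ are eventually zero and agent $j$ needs only $r_j$ coordinates of its embedded output, which is the fewest possible. When the agents' inputs are uncorrelated, $\kappa=1$, and (i) gives the global optimum $L_r^*$ for any labels.

\subsection{Optimality}

The next theorem applies to every learner. The learner may see all the data, know the input law and the set $\mathcal M$, randomize, and predict nonlinearly. Its $\cE(t)$ is the loss of the predictor it builds from $t$ samples, minus $L^*$.

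\begin{thm}\label{thm:lower}
Fix an input law with $\Sigma\succ0$. Let $Y=W^*X+\nu$, where $\nu\sim\mathcal N(0,(\sigma^2/m)I)$ is independent of $X$ and $\sigma>0$. Let $\mathcal M$ be any smooth embedded submanifold of models, of dimension $p'$. Then every learner satisfies
\[
\liminf_{t\to\infty}\ \sup_{W^*\in\mathcal M}t\,\E\{\cE(t)\}\ge\frac{p'\sigma^2}m,\qquad
\liminf_{T\to\infty}\ \sup_{W^*\in\mathcal M}\frac{\Reg(T)}{\log T}\ge\frac{p'\sigma^2}m .
\]
\end{thm}

Take $\mathcal M$ to be an arbitrarily small neighborhood of a model among those with the same outgoing ranks. Then $p'=p$, and the bounds match Theorem~\ref{thm:main}(ii) exactly. To first order, neither the short messages nor the unknown ranks cost any data.

The last theorem concerns the factor $\kappa$ in Theorem~\ref{thm:main}(i).

\begin{thm}\label{thm:hard}
Consider Gaussian instances with $d=4$ and $m=r=1$, given by the rational second moments of $(X,Y)$. Fix $K_0>0$ and $\delta\in(0,1]$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, on every instance with $\Sigma\succ0$, a model $W\in\cW_1$ with
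\[
L(W)-L^*\le K_0\,\kappa^{1-\delta}(L_1^*-L^*).
\]
It is also NP-hard to approximate the infimum of the CL objective within $1/4$. If $\Sigma$ may be singular, it is NP-hard to decide whether $L_1^*=L^*$.
\end{thm}

The last statement explains why Theorem~\ref{thm:main} assumes $\Sigma\succ0$. The four theorems are proved in the appendices.

\section{Convergence Analysis}\label{sec:analysis}

This section proves the lemmas behind Theorem~\ref{thm:main}. Let $\cF_k$ be generated by the samples and signs before round $k$. Write $\Delta_k=W(k)-W^*$, $\omega=\dist(W^*,\cW_r)$ and $|Z|_2=(\E\|Z\|^2)^{1/2}$. Let $\cP$ be the Frobenius-orthogonal projection onto $\cT$. Let $\gamma\in(0,1]$ be a lower bound on the nonzero singular values of all the $W^*_{[j]}$.

The constant $K$ may change between occurrences. Here and in Appendix~\ref{app:main}, constants and $o(\cdot)$ terms depend only on the dimensions, the law of $(X,\nu)$, $\gamma$, and an upper bound on $\|W^*\|$. This gives the uniformity stated in Theorem~\ref{thm:main}.

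The first lemma shows that the agents compute an unbiased gradient of the convex function $L/2$. When $\omega=0$, the noise due to compression vanishes with the error.

\begin{lem}\label{lem:grad}
Let $\xi_k$ be the mean of $\nu X^T$ over batch $k$. Then $|\xi_k|_2\le K/k$ and
\[
\frac1{n_k}\sum_{\mathrm{batch}}eX^T=\Delta_k\Sigma-\xi_k+\chi_k,\qquad\text{where}\quad|\chi_k|_2\le\frac Kk\big(|\Delta_k|_2+\omega\big).
\]
\end{lem}
\begin{proof}
The matrix $\nu X^T$ has mean zero and, by \eqref{eq:moments}, a finite second moment. This bounds $\xi_k$. For one sample, $e=\tilde WX-Y$, where $\tilde W$ has the diagonal blocks of $W(k)$ and
\[
\tilde W_{[j]}=W_{[j]}(k)+(s_js_j^T-I)R_j .
\]
Hence $eX^T=(\tilde W-W^*)XX^T-\nu X^T$. We have $\E\{s_js_j^T\}=I$ and
\[
\Big(\sum_j\|R_j\|^2\Big)^{1/2}=\dist(W(k),\cW_r)\le\|\Delta_k\|+\omega .
\]
Given $\cF_k$, the $k^2$ matrices $(\tilde W-W^*)XX^T$ are therefore IID with mean $\Delta_k\Sigma$ and second moment at most $(1+\bar m)^2(\|\Delta_k\|+\omega)^2\,\E\|X\|^4$. Let $\chi_k$ be their centered average.
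\end{proof}

Thresholding is discontinuous and may move a point away from $W^*$. The next lemma shows that, everywhere, it expands the distance to $W^*$ by a factor that tends to one. Near $W^*$, it acts like $\cP$. Define $h_\tau(u)=u^2/(u+\tau)$ for $u\ge0$, so that
\begin{equation}\label{eq:h}
\tfrac12\min(u,u^2/\tau)\le h_\tau(u)\le\min(u,u^2/\tau).
\end{equation}

\begin{lem}\label{lem:thr}
Let $0<\tau\le\gamma^2/4$. For any $V$, the matrix $D=\cH_\tau(W^*+V)-W^*$ satisfies:
\begin{enumerate}
\item[(a)] $\|D\|\le(1+K\sqrt\tau)\|V\|$.
\item[(b)] If $\|V\|\le\tau$, then $W^*+D$ has outgoing ranks $r_1,\dots,r_N$ and $\|D-\cP V\|\le10\|V\|^2/\gamma$.
\item[(c)] $\|D-\cP V\|\le Kh_\tau(\|V\|)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (c) follows from \eqref{eq:h}, using (b) when $\|V\|\le\tau$ and (a) otherwise. On the diagonal blocks, $D=V=\cP V$. It thus suffices to prove (a) and (b) for one outgoing block, and from now on $V$ and $D$ denote that block.

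Let $B=W^*_{[j]}$, $A=B+V$ and $R=A-\cH_\tau(A)$, so $D=V-R$. Let $P_1$ and $Q_1$ project onto the orthogonal complements of the retained left and right singular vectors of $A$. Then $R=P_1A=AQ_1=P_1AQ_1$.

Suppose that $\|V\|\le\sqrt\tau$, so $\|V\|\le\gamma/2$. By Weyl's inequality, at least $r_j$ singular values of $A$ are at least $\gamma/2>\tau$. By the Eckart--Young theorem, $\|R\|\le\|A-B\|=\|V\|$. Hence
\begin{equation}\label{eq:pbq}
\|P_1B\|,\ \|BQ_1\|\le2\|V\|,\qquad\|P_1BQ_1\|=\|(P_1B)B^+(BQ_1)\|\le4\|V\|^2/\gamma .
\end{equation}
Since $\langle V,R\rangle=\langle A-B,R\rangle=\|R\|^2-\langle P_1BQ_1,R\rangle$,
\[
\|D\|^2=\|V\|^2-\|R\|^2+2\langle P_1BQ_1,R\rangle\le\|V\|^2+\|P_1BQ_1\|^2\le(1+16\tau/\gamma^2)\|V\|^2 .
\]
If instead $\|V\|>\sqrt\tau$, then $\|R\|\le\sqrt d\,\tau\le\sqrt{d\tau}\,\|V\|$. This proves (a).

Now let $\|V\|\le\tau$. Then \eqref{eq:pbq} holds, and by Weyl's inequality exactly $r_j$ singular values are retained. Put $P_0=I-BB^+$ and $Q_0=I-B^+B$. The projections $P_0$ and $P_1$ have equal rank, so
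\[
\|P_1-P_0\|=\sqrt2\,\|P_1(I-P_0)\|=\sqrt2\,\|P_1BB^+\|\le3\|V\|/\gamma .
\]
The same bound holds for $Q_1-Q_0$. On this block, $\cP V=V-P_0VQ_0$. Therefore
\[
\|D-\cP V\|=\|P_1BQ_1+P_1VQ_1-P_0VQ_0\|\le(4+3+3)\|V\|^2/\gamma .\qedhere
\]
\end{proof}

A gradient step on $L$ contracts by a fixed factor, which eventually outweighs the expansion in Lemma~\ref{lem:thr}(a). This is why convergence is global for every $\kappa$. Define
\begin{equation}\label{eq:V}
V_k=\Delta_k(I-\Sigma/N)+(\xi_k-\chi_k)/N,\qquad u_k=\|V_k\|,
\end{equation}
so that $W(k+1)=\cH_{\tau_k}(W^*+V_k)$.

\begin{lem}\label{lem:iter}
We have $|u_k|_2\le K/k$ and $|\Delta_k|_2\le K/k$.
\end{lem}
\begin{proof}
Since $0\prec\Sigma\preceq NI$, the operator norm of $I-\Sigma/N$ is $1-\lambda_{\min}/N$. Fix $q$ strictly between this number and $1$. By Lemma~\ref{lem:thr}(a), there is a deterministic $k_0$ such that for $k\ge k_0$,
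\begin{equation}\label{eq:rec}
\|\Delta_{k+1}\|\le2u_k,\qquad u_{k+1}\le qu_k+\|\xi_{k+1}\|+\|\chi_{k+1}\| .
\end{equation}
Lemma~\ref{lem:grad} then gives $|u_{k+1}|_2\le(q+K/k)|u_k|_2+K/k$. In every round $\|\Delta_{k+1}\|\le u_k+\sqrt{Nd}$, so Lemma~\ref{lem:grad} also bounds $|u_k|_2$ and $|\Delta_k|_2$ over any fixed number of initial rounds. The claim follows by induction.
\end{proof}

The last iterate has a squared error of order $1/n_k$, whereas we want $1/t_k$. Averaging closes this gap if the nonlinear terms
\[
\zeta_k=\Delta_{k+1}-\cP V_k
\]
do not accumulate. We show this with only two moments of $\nu X^T$, using the following fact. Let $\bar S_n$ be the mean of $n$ IID copies of $\nu X^T$. By the central limit theorem, $n\|\bar S_n\|^2$ converges in law to a variable with the same mean, so it is uniformly integrable. Consequently,
\begin{equation}\label{eq:ui}
\E\big\{n\|\bar S_n\|^2\min(1,\|\bar S_n\|^2/b_n^2)\big\}\to0\qquad\text{whenever }nb_n^2\to\infty .
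\end{equation}

\begin{lem}\label{lem:rem}
If $\omega=0$, then $\big|\sum_{l\le k}n_l(\|\zeta_l\|+\|\chi_l\|)\big|_2=o(\sqrt{t_k})$.
\end{lem}
\begin{proof}
Note that $\sqrt{t_k}$ has order $k^{3/2}$. By Lemmas~\ref{lem:grad} and~\ref{lem:iter}, $n_l|\chi_l|_2\le K$, so the terms $\chi_l$ contribute $O(k)$.

Let $y_l=n_lh_{\tau_l}(u_l)$ and $z_l=n_lh_{\tau_l}(\|\xi_l\|)$. For large $l$, Lemma~\ref{lem:thr}(c) gives $n_l\|\zeta_l\|\le Ky_l$. The function $h_\tau$ is increasing, convex and 1-Lipschitz, and $h_\tau(cu)\le c^2h_\tau(u)$ for $c\ge1$. Hence, for $u,x,x'\ge0$,
\[
h_\tau(qu+x+x')\le q\,h_\tau(u)+\frac{h_\tau(x)}{1-q}+x' .
\]
Also $h_{\tau_{l+1}}\le(\tau_l/\tau_{l+1})h_{\tau_l}$. Applying both facts to \eqref{eq:rec},
\[
y_{l+1}\le q\,\frac{n_{l+1}\tau_l}{n_l\tau_{l+1}}\,y_l+\frac{z_{l+1}}{1-q}+n_{l+1}\|\chi_{l+1}\| .
\]
The coefficient of $y_l$ tends to $q<1$. Summing from a large fixed $k_1$ yields
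\[
\sum_{l=k_1}^ky_l\le K\Big(y_{k_1}+\sum_{l\le k}z_l+\sum_{l\le k}n_l\|\chi_l\|\Big).
\]
The term $y_{k_1}$ and the rounds before $k_1$ contribute $O(1)$, so it remains to bound $\sum_lz_l$.

The $z_l$ depend on disjoint batches and are independent. By \eqref{eq:h}, $\E z_l\le K/\tau_l$, so the mean of their sum is $O(k^{5/4})$. Since $n_l\tau_l^2\to\infty$, \eqref{eq:h} and \eqref{eq:ui} give $\E z_l^2=o(n_l)$. The variance of their sum is thus $o(t_k)$.
\end{proof}

\section{Examples}

We illustrate the results with two exact calculations.

\paragraph{The Need for Feedback.}
Let $N=d=2$ and $m=r=1$, with four independent standard Gaussian input coordinates. Let $Y_1=X_{2,2}$ and $Y_2=\theta X_{2,1}$ for a small $\theta\ne0$. Under CL, $M_2\to(\theta,0)$ by Step 2 of Appendix~\ref{app:cl}, which does not use Assumption~\ref{as:SB}. Hence
\[
L_1\ge\min_{\Lambda\in\R}\|\Lambda M_2-(0,1)\|^2=M_{2,1}^2/\|M_2\|^2\to1 .
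\]
The infimum of the CL objective is at most $\theta^2$: take $M_1=0$, $M_2=(0,h)$, $\Lambda^1_2=1/h$ and $h\to0$. Thus CL can miss its own optimum by an arbitrarily large factor, even when $\kappa=1$. The loss of FCL tends to zero.

No rule that chooses $M_2$ from the data of agent 2 alone can succeed. That data has the same law if $Y_1=X_{2,1}$, and for any $M_2$ the losses of agent 1 in the two problems sum to at least $1$.

\paragraph{Data Efficiency.}
Let $m\le d$ and $r_j=r=m$ for all $j$, in the setting of Theorem~\ref{thm:lower}. Then $p=Nm(2d+(N-2)m)$, while unstructured centralized regression fits $N^2md$ parameters. For $N=d=100$ and $m=1$, these numbers are $29{,}800$ and $10^6$.

Knowing Assumption~\ref{as:SB} in advance would help little. The models that satisfy it with all $A_j^*$ of full row rank are parametrized by $(A_j^*,\Lambda_j^{i*})$, and form a manifold of dimension $Nm(d+(N-1)m)>p/2$. By Theorem~\ref{thm:lower}, no learner improves on FCL by a factor of two on this class.

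\section{Conclusions}

For linear models, cordial learning needs neither two time scales nor a lucky agreement between the tasks of the agents. With error feedback and nondegenerate inputs, the agents reach the centralized loss whenever the message length permits it. Under isotropic Gaussian noise, they do so with the optimal leading constant in both loss and regret. When the messages are too short, their approximation factor is essentially the best that an efficient algorithm can guarantee.

Our rates are asymptotic. The time until they apply depends on $\lambda_{\min}$ and $\gamma$, and sharp finite-sample bounds remain open. The broadcast errors depend on the labels, so FCL reveals more about the labels than CL does, and we make no privacy claim. Private feedback and nonlinear embeddings are natural next steps.

\appendix

\section{Proof of Theorem~\ref{thm:cl}}\label{app:cl}

We use two classical results.

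\emph{\citet{RS}.} Let $z_t,a_t,b_t,c_t$ be nonnegative and adapted, with $\E\{z_{t+1}\mid\cF_t\}\le(1+a_t)z_t+b_t-c_t$. If $\sum_t(a_t+b_t)<\infty$ almost surely, then almost surely $z_t$ converges and $\sum_tc_t<\infty$.

\emph{\citet{Chung}.} Let $z_t\ge0$ satisfy $z_{t+1}\le(1-c_t)z_t+O(t^{-\beta-\lambda})$, where $0<\beta\le1$, $\lambda>0$ and $t^\beta c_t\to c>0$. If $\beta<1$ or $c>\lambda$, then $z_t=O(t^{-\lambda})$.

In this appendix, $\cF_t$ is the history before iteration $t$, and we condition on the initial values. Fix $i$ and keep the notation of Section~\ref{sec:cl}. Let $\Gamma=\E\{X_{-i}X_i^T\}$, $Z=X_{-i}-\Gamma X_i$ and $C=\E\{ZZ^T\}$. Let $B=((W^*)^i_j)_{j\ne i}$, $F=\Lambda\bM-B$ and $x_t=\sum_j\|M_j(t)-A_j^*\|^2$.

\paragraph{Step 1: Gradients.}
This step repeats Lemmas 3 and 4 of SB under \eqref{eq:moments}. We have $Y_i=A_i^*X_i+BZ+\nu_i$, and the cross moments of $X_i$, $Z$ and $\nu_i$ vanish. Hence
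\begin{equation}\label{eq:clloss}
L_i-L_i^*=\|M_i-A_i^*\|^2+\|F\|_C^2 .
\end{equation}
For $a\in\{0,1\}$, $Z_a=Z+(\Gamma-\Gamma_a)X_i$. The matrices $\Gamma_0,\Gamma_1$ and the sample are mutually independent, and each $\Gamma_a$ has mean $\Gamma$ and a finite second moment. Thus $\E\{Z_aX_i^T\}=0$, $\E\{\nu_iZ_1^T\}=0$ and $\E\{Z_0Z_1^T\}=\E\{ZZ_1^T\}=C$. Also $\|Z_a\|\le(1+\|\Gamma_a\|)\|X\|$. Substituting in \eqref{eq:clgrad},
\begin{align*}
\E\{g_M\mid\cF_t\}&=2(M_i-A_i^*),&\E\{\|g_M\|^2\mid\cF_t\}&\le K(1+\rho^2(t))(1+x_t),\\
\E\{g_\Lambda\mid\cF_t\}&=2FC\bM^T,&\E\{\|g_\Lambda\|^2\mid\cF_t\}&\le K(1+\|\Lambda\|^2)(1+x_t)^2 .
\end{align*}

\paragraph{Step 2: Embeddings.}
Summing over the agents,
\[
\E\{x_{t+1}\mid\cF_t\}\le(1-4\varepsilon(t)+K\delta_t)x_t+K\delta_t .
\]
By Robbins--Siegmund, $x_t$ converges and $\sum_t\varepsilon(t)x_t<\infty$, so $x_t\to0$ almost surely. Taking expectations and using $1+u\le e^u$, induction gives
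\[
\E x_t\le\max(x_0,K)\exp\Big(K\sum_{l<t}\delta_l\Big)v_t=O(v_t).
\]
Hence $\sum_t\eta(t)x_t<\infty$ almost surely.

\paragraph{Step 3: Boundedness.}
Let $A=\diag(A_j^*)_{j\ne i}$ and $\Lambda^*=(\Lambda_j^{i*})_{j\ne i}$, so $B=\Lambda^*A$ by Assumption~\ref{as:SB}. Put $D_t=\Lambda(t)-\Lambda^*$. Then $D_t\bM=F-\Lambda^*(\bM-A)$, and completing the square gives
\[
\langle FC\bM^T,D_t\rangle=\langle F,F-\Lambda^*(\bM-A)\rangle_C\ge-\tfrac14\|\Lambda^*(\bM-A)\|_C^2\ge-Kx_t .
\]
This bound replaces the separation of time scales. With $a_t=K\eta^2(t)(1+x_t)^2$, it yields
\[
\E\{\|D_{t+1}\|^2\mid\cF_t\}\le(1+a_t)\|D_t\|^2+a_t+K\eta(t)x_t .
\]
By Robbins--Siegmund, $D_t$ is bounded almost surely. For $R>0$, let $\Omega_t\in\cF_t$ be the event that $\|D_l\|^2+x_l\le R$ for all $l\le t$. These events decrease in $t$, and $\Pr(\bigcap_t\Omega_t)\to1$ as $R\to\infty$.

\paragraph{Step 4: Convergence and rate.}
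Note that $Q_i=ACA^T$. Let $P$ project onto its range, and put $y_t=\|D_tP\|^2$. Below, $K_R$ denotes constants that depend on $R$. Since $F=D_tA+\Lambda(\bM-A)$, on $\Omega_t$ we have
\begin{equation}\label{eq:local}
\|FC\bM^T-D_tQ_i\|\le K_R\sqrt{x_t},\qquad L_i-L_i^*\le K_R(x_t+y_t),
\end{equation}
where the second bound uses \eqref{eq:clloss}. Moreover, $\langle D_tQ_i,D_tP\rangle\ge\mu y_t$. Therefore, on $\Omega_t$,
\begin{align*}
\E\{y_{t+1}\mid\cF_t\}&\le y_t-4\mu\eta(t)y_t+K_R\eta(t)\sqrt{x_ty_t}+K_R\eta^2(t)\\
&\le(1-2\mu\eta(t))y_t+K_R\eta(t)\big(x_t+\eta(t)\big).
\end{align*}
Since $\Omega_{t+1}\subseteq\Omega_t$, the sequence $\tilde y_t=y_t\mathbf 1_{\Omega_t}$ satisfies the last inequality everywhere. Robbins--Siegmund and $\sum_t\eta(t)=\infty$ give $\tilde y_t\to0$ almost surely. Using \eqref{eq:local} and letting $R\to\infty$ proves the convergence in (i).

In (ii), Chung's lemma gives $v_t=O(t^{-\alpha})$. Since $\alpha+\beta>1$, the conditions of (i) hold. Applying the lemma again gives $\E\tilde y_t=O(t^{-\min(\alpha,\beta)})$ for each $R$. Markov's inequality, \eqref{eq:local} and $R\to\infty$ prove (ii).

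\paragraph{Step 5: Comparison with SB.}
Besides $\sum_t\varepsilon(t)=\sum_t\eta(t)=\infty$, SB assume $\rho(t)\to\infty$, $\sum_t\varepsilon^2(t)\rho^2(t)<\infty$ and $\sum_t\eta^2(t)/\varepsilon(t)<\infty$. Then $\sum_t\delta_t<\infty$, so $\varepsilon(t)$ and $v_t$ are bounded and $\sum_t\eta^2(t)<\infty$. Summing the recursion for $v_t$ gives $\sum_t(1-e^{-4\varepsilon(t)})v_t\le1+\sum_t\delta_t$, so $\sum_t\varepsilon(t)v_t<\infty$. Finally, $\eta(t)v_t\le\eta^2(t)/\varepsilon(t)+\varepsilon(t)v_t^2$ is summable. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (i).}
By Lemma~\ref{lem:iter}, $\Pr(u_k>\tau_k)\le Kk^{-3/2}$. By the Borel--Cantelli lemma, almost surely $u_k\le\tau_k$ for all large $k$. Lemma~\ref{lem:thr} then gives the claim on the ranks and $W(k)\to W^*$, so also $\bar W(k)\to W^*$. Since $\hat W(k)$ is a nearest point to $\bar W(k)$ in $\cW_r$,
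\[
\|\hat W(k)-W^*\|\le\dist(\bar W(k),\cW_r)+\|\bar W(k)-W^*\|\le\omega+2\|\bar W(k)-W^*\| .
\]
By \eqref{eq:excess}, $\limsup_t\cE(t)\le\lambda_{\max}\omega^2$ and $L_r^*-L^*\ge\lambda_{\min}\omega^2$. This proves (i).

\paragraph{Part (ii).}
Now $\omega=0$. Each $L_i-L_i^*$ is nonnegative, so (i) gives the almost sure convergence.

For the rate, write $\approx$ when the difference of the two sides has $|\cdot|_2$ norm $o(\sqrt{t_k})$. Let
\[
S_k=\sum_{l\le k}n_l\Delta_{l+1}=t_k(\bar W(k)-W^*),\qquad\Xi_k=\sum_{l\le k}n_l\xi_l .
\]
Thus $\Xi_k$ is a sum of $t_k$ IID copies of $\nu X^T$. Summation by parts, with $n_0=0$, gives
\[
S_k-\sum_{l\le k}n_l\Delta_l=n_k\Delta_{k+1}-\sum_{l\le k}(n_l-n_{l-1})\Delta_l .
\]
By Lemma~\ref{lem:iter}, the right side has $|\cdot|_2$ norm $O(k)$, so $\sum_{l\le k}n_l\Delta_l\approx S_k$. By \eqref{eq:V},
\[
\Delta_{l+1}=\cP\Delta_l-\tfrac1N\cP(\Delta_l\Sigma)+\tfrac1N\cP(\xi_l-\chi_l)+\zeta_l .
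\]
Multiply by $n_l$, sum, and apply Lemma~\ref{lem:rem} to obtain
\[
S_k\approx\cP S_k-\tfrac1N\cP(S_k\Sigma)+\tfrac1N\cP\Xi_k .
\]
Applying $I-\cP$ gives $S_k\approx\cP S_k$, and applying $\cP$ gives $\cP(S_k\Sigma)\approx\cP\Xi_k$. Since $U_a\in\cT$,
\[
\langle\cP S_k,U_a\rangle_\Sigma\approx\langle S_k\Sigma,U_a\rangle\approx\langle\Xi_k,U_a\rangle .
\]
Expanding $\cP S_k$ in the basis $U_1,\dots,U_p$, we conclude that
\begin{equation}\label{eq:lin}
|\bar W(k)-W^*-J_k|_2=o(t_k^{-1/2}),\qquad J_k=\frac1{t_k}\sum_{a=1}^p\langle\Xi_k,U_a\rangle U_a .
\end{equation}
Since $\langle\nu X^T,U_a\rangle=\nu^TU_aX$, we have $t_k\,\E\|J_k\|_\Sigma^2=c^*$. Also $\|J_k\|_\Sigma^2=\langle\Xi_k,J_k\rangle/t_k$, so $\|J_k\|\le\|\Xi_k\|/(\lambda_{\min}t_k)$.

It remains to show that the final truncation is negligible. Every $J\in\cT$ satisfies
\[
\dist(W^*+J,\cW_r)\le K\min(\|J\|,\|J\|^2).
\]
For $\|J\|\le\gamma^2/4$, this is Lemma~\ref{lem:thr}(b) with $\tau=\gamma^2/4$ and $V=J$. For larger $J$, it holds since $W^*\in\cW_r$. By \eqref{eq:ui} with $b_n=1$, we get $|\dist(W^*+J_k,\cW_r)|_2=o(t_k^{-1/2})$. Together with \eqref{eq:lin}, this gives
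\[
|\hat W(k)-\bar W(k)|_2=|\dist(\bar W(k),\cW_r)|_2=o(t_k^{-1/2}).
\]
Hence \eqref{eq:lin} holds with $\hat W(k)$ in place of $\bar W(k)$, and \eqref{eq:excess} yields $t_k\,\E\{\cE(t_k)\}\to c^*$. Since $t_{k+1}/t_k\to1$, we have $t\,\E\{\cE(t)\}\to c^*$. Every $\E\{\cE(t)\}$ is finite by Lemma~\ref{lem:iter}, and summing over $t$ gives the regret. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the van Trees inequality \citep{GL}. Consider a regular model with a scalar parameter $\theta$ and Fisher information $I(\theta)$. Let $\theta$ have a smooth prior density on an interval, vanishing at the endpoints, with Fisher information $I_0$. Then every estimator has Bayes mean squared error at least $1/(\E\{I(\theta)\}+I_0)$.

Fix $W_0\in\mathcal M$ and a $\Sigma$-orthonormal basis $U_1,\dots,U_{p'}$ of the tangent space of $\mathcal M$ at $W_0$. By the inverse function theorem, $\theta_a=\langle W-W_0,U_a\rangle_\Sigma$ are smooth coordinates on $\mathcal M$ near $W_0$. Their inverse $\psi$ has $\partial_a\psi(0)=U_a$. Given $\epsilon>0$, choose $w>0$ so that $\|\partial_a\psi\|_\Sigma^2\le1+\epsilon$ on $[-w,w]^{p'}$ for all $a$. Draw the $\theta_a$ independently with density $w^{-1}\cos^2(\pi\theta_a/2w)$ on $[-w,w]$, for which $I_0=\pi^2/w^2$, and set $W^*=\psi(\theta)$.

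Let $f$ be the predictor after $t$ samples, so $\cE(t)=\E_X\|f(X)-W^*X\|^2$. We may assume that $f(X)$ is square integrable, since otherwise $\cE(t)=\infty$. The projection of $f$ onto linear maps is $W_f=\E_X\{f(X)X^T\}\Sigma^{-1}$. Define the estimators $\hat\theta_a=\langle W_f-W_0,U_a\rangle_\Sigma$. By projection and Bessel's inequality,
\[
\cE(t)\ge\|W_f-\psi(\theta)\|_\Sigma^2\ge\sum_a(\hat\theta_a-\theta_a)^2 .
\]
In this Gaussian model, $t$ samples have Fisher information $t(m/\sigma^2)\|\partial_a\psi(\theta)\|_\Sigma^2$ about $\theta_a$. Apply the van Trees inequality to each $\theta_a$, conditionally on the other coordinates and on the randomness of the learner. The prior average of $\E\{\cE(t)\}$ is then at least
\[
\frac{p'}{(1+\epsilon)tm/\sigma^2+\pi^2/w^2}.
\]
The prior does not depend on $t$, so this bound may be summed over $t<T$. A supremum is at least an average. Letting $t$ or $T$ tend to infinity, and then $\epsilon\to0$, proves both claims. \qed

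\section{Hardness of the Nonconvex Objective}

We prove Theorem~\ref{thm:hard} by a reduction from 3-SAT with three distinct variables in each clause, which is NP-complete.

\paragraph{Construction.}
Take independent standard Gaussians: $u_\lambda$ for each literal $\lambda$, and $g_c,w_c$ for each clause $c$. For a clause $c$ and a literal $\lambda\in c$, define
\[
x_{c,\lambda}=\tfrac12\Big(g_c+\sum_{\lambda'\in c}u_{\lambda'}\Big)-u_\lambda,\qquad
y_c=\tfrac12\Big(g_c-\sum_{\lambda'\in c}u_{\lambda'}\Big).
\]
For each $c$, these four variables are orthonormal, and for every $\lambda\in c$,
\begin{equation}\label{eq:decode}
y_c=\sum_{\lambda'\in c}x_{c,\lambda'}-2x_{c,\lambda}-2u_\lambda .
\end{equation}
There are three kinds of agents. Each $*$ below is a fresh standard Gaussian.
\begin{itemize}
\item The agent of a variable $v$ has base input $(u_v,u_{\bar v},*,*)$ and label $0$.
\item The agent of a clause $c$ has base input $((x_{c,\lambda})_{\lambda\in c},w_c)$ and label $y_c$.
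\item The listener of a clause $c$ has base input $(*,*,*,*)$ and label $w_c$.
\end{itemize}
Let $X^0$ stack the base inputs, and let $X^1$ be an independent standard Gaussian vector. For an integer $n\ge3$, put $a=(n^2-1)/(n^2+1)$, $b=2n/(n^2+1)$ and $X=aX^0+bX^1$. All second moments are rational. Since $a^2+b^2=1$, \eqref{eq:moments} holds. Also $a^2\ge1/2$ and $\Sigma\succeq b^2I$, so $\kappa\le N/b^2$.

\paragraph{If the formula is satisfiable, then $L_1^*\le8Nb^2$.}
Here $L_1^*$ is the optimum over $\cW_1$. Each variable agent broadcasts the coordinate of its true literal, and each clause agent broadcasts its fourth coordinate. A clause agent applies \eqref{eq:decode} for a true literal, with $X/a$ in place of $X^0$, and has loss $7b^2/a^2$. A listener divides the message of its clause agent by $a$ and has loss $b^2/a^2$. There are at most $N/2$ clauses, which gives the bound.

\paragraph{If the formula is unsatisfiable, then $L(W)\ge4/7$ for all $W\in\cW_1$.}
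Fix a model \eqref{eq:arch} with $r=1$. Let $\alpha_v,\alpha_{\bar v}$ be the coefficients of $u_v,u_{\bar v}$ in the message of the agent of $v$. Declare true the literal whose coefficient is larger in absolute value, breaking ties arbitrarily. Some clause $c$ is false. For each $\lambda\in c$, we can then write $\alpha_\lambda=\theta_\lambda\alpha_{\bar\lambda}$ with $|\theta_\lambda|\le1$. Put
\[
z_0=2y_c+\sum_{\lambda\in c}\theta_\lambda u_{\bar\lambda}=g_c-\sum_{\lambda\in c}(u_\lambda-\theta_\lambda u_{\bar\lambda}).
\]
This variable is uncorrelated with the messages of all variable agents and with the input of the agent of $c$. It satisfies $\E\{z_0y_c\}=2$ and $\E z_0^2\le7$.

Each $w_{c'}$ appears only in the input of the agent of $c'$. If the message of that agent is uncorrelated with $w_{c'}$, then its listener has loss at least $1$, and we are done. Otherwise, there are numbers $\beta_{c'}$ such that
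\[
z=z_0+\sum_{c'}\beta_{c'}w_{c'}
\]
is uncorrelated with the messages of all clause agents, and $\beta_c=0$. Then $z$ is uncorrelated with every message, with the input of the agent of $c$, and with the inputs of all listeners. It is therefore uncorrelated with the predictions of the agent of $c$ and of the listeners. By the Cauchy--Schwarz inequality, each such agent $i$ has loss at least $(\E\{zY_i\})^2/\E z^2$. Summing,
\[
L(W)\ge\frac{4+\sum_{c'}\beta_{c'}^2}{7+\sum_{c'}\beta_{c'}^2}\ge\frac47 .
\]

\paragraph{The three claims.}
On a satisfiable formula, an algorithm with the stated guarantee returns $W$ with
\[
L(W)\le(1+K_0\kappa^{1-\delta})\,8Nb^2\le8Nb^2+8K_0N^2b^{2\delta}.
\]
Since $b\le2/n$, the right side is below $1/14$ when $n$ is a large enough polynomial in $N$. Evaluating $L(W)$ would then decide satisfiability in polynomial time.

The CL objective is at least $4/7$ on unsatisfiable formulas, since its models lie in $\cW_1$. On a satisfiable formula, take the messages and decoders above, multiply each $M_j$ by $h$, divide each $\Lambda^i_j$ by $h$, and let $h\to0$. Every $Y_i$ is uncorrelated with $X_i$. Hence the limiting error $Y_i-\sum_{j\ne i}\Lambda^i_jM_jZ^i_j$ is the component of the earlier error that is orthogonal to $X_i$. The infimum is thus at most $8Nb^2<1/14$, and the two cases differ by more than $1/2$.

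Finally, both bounds remain valid for $a=1$ and $b=0$. Every label is then a linear function of $X$, so $L^*=0$, and the optimum over $\cW_1$ equals $L^*$ exactly when the formula is satisfiable. \qed

\begin{thebibliography}{99}

\bibitem[Anderson(1999)]{Anderson} T.~W. Anderson. Asymptotic distribution of the reduced rank regression estimator under general conditions. \emph{Annals of Statistics}, 27, 1999.

\bibitem[Bateni et~al.(2026)]{Bateni} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam. Finite-sample and communication-efficient networked information aggregation. arXiv:2611.11032, 2026.

\bibitem[Bunea et~al.(2011)]{BSW} F.~Bunea, Y.~She, and M.~Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics}, 39, 2011.

\bibitem[Chawin and Haviv(2023)]{CH} D.~Chawin and I.~Haviv. Improved NP-hardness of approximation for orthogonality dimension and minrank. arXiv:2301.00732, 2023.

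\bibitem[Chung(1954)]{Chung} K.~L. Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25, 1954.

\bibitem[Davis et~al.(2023)]{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.

\bibitem[Ding et~al.(2026)]{Ding} S.~Ding, F.~Du, and C.~Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.

\bibitem[Duchi and Ruan(2021)]{DR} J.~Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Gastpar et~al.(2006)]{GDV} M.~Gastpar, P.~L. Dragotti, and M.~Vetterli. The distributed Karhunen--Lo\`eve transform. \emph{IEEE Transactions on Information Theory}, 52, 2006.

\bibitem[Gill and Levit(1995)]{GL} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

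\bibitem[Gillis and Glineur(2011)]{GG} N.~Gillis and F.~Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications}, 32, 2011.

\bibitem[Jain et~al.(2010)]{JMD} P.~Jain, R.~Meka, and I.~Dhillon. Guaranteed rank minimization via singular value projection. \emph{NeurIPS}, 2010.

\bibitem[Jain et~al.(2014)]{JTK} P.~Jain, A.~Tewari, and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.

\bibitem[Kearns et~al.(2026)]{KRR} M.~Kearns, A.~Roth, and E.~Ryu. Networked information aggregation via machine learning. \emph{SODA}, 2026.

\bibitem[Li et~al.(2023)]{Li} P.~Li, S.~K. Ankireddy, R.~Zhao, H.~Nourkhiz Mahjoub, E.~Moradi-Pari, U.~Topcu, S.~Chinchali, and H.~Kim. Task-aware distributed source coding under dynamic bandwidth. arXiv:2305.15523, 2023.

\bibitem[Liu et~al.(2024)]{Liu} Y.~Liu et~al. Vertical federated learning: Concepts, advances, and challenges. \emph{IEEE Transactions on Knowledge and Data Engineering}, 36, 2024.

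\bibitem[Luo et~al.(2005)]{LGZ} Z.-Q. Luo, G.~B. Giannakis, and S.~Zhang. Optimal linear decentralized estimation in a bandwidth constrained sensor network. \emph{ISIT}, 2005.

\bibitem[Mishchenko et~al.(2019)]{DIANA} K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and P.~Richt\'arik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

\bibitem[Polyak and Juditsky(1992)]{PJ} B.~Polyak and A.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.

\bibitem[Robbins and Siegmund(1971)]{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.

\bibitem[Schizas et~al.(2007)]{SGL} I.~Schizas, G.~B. Giannakis, and Z.-Q. Luo. Distributed estimation using reduced-dimensionality sensor observations. \emph{IEEE Transactions on Signal Processing}, 55, 2007.

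\bibitem[Shen and Chen(2022)]{ShenChen} H.~Shen and T.~Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.

\bibitem[Shitrit and Bistritz(2026)]{SB} S.~Shitrit and I.~Bistritz. Cordial learning: Distributed training with correlated data. arXiv:2610.03330, 2026.

\end{thebibliography}
\end{document}
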